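# The Exact 30° Dither Margin of LMI-Designed Unit-Vector Extremum Seeking with a Washout Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks for which dithers a recent linear matrix inequality (LMI) design of unit-vector extremum seeking is valid. The normalized gradient estimate retains only the sign of the output, so the published loop has no feedback on positive maps. A washout filter restores feedback, but the average update then deviates from the gradient by a dither-dependent angle. For the filtered loop with sufficiently separated time scales, we prove that the LMI tolerates exactly 30°. If the angle is at most 30°, every certified gain drives the non-averaged loop, globally and in finite time, to a neighborhood of the extremum of the order of the dither amplitude. This holds for all twice continuously differentiable maps with Hessians in the design polytope. If the angle is larger, some certified negative definite gain makes the loop diverge on a convex quadratic map. We then prove that equal-amplitude sinusoids meet the margin in every dimension, provided their frequencies have no integer relation up to a universal order, which we do not compute. Unequal amplitudes can violate the margin, as can frequencies allowed by the usual rule.

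## I. Introduction

Extremum seeking optimizes an unknown map by adding a dither to its input and demodulating its output [1], [2]. With proportional feedback of the resulting gradient estimate, the average error decays exponentially.

To obtain finite-time convergence, Silva, Coutinho, Oliveira and Krstić [3] feed back the unit vector of the estimate. They design a full gain matrix from a polytope of Hessians, using an LMI from sliding mode control [4]. The architecture is developed further in [5] and surveyed in [6]. The analyses in [3], [5] replace the average of the unit vector by the unit vector of the average. These differ, and Section II shows that the loop defined by their equations need not approach the extremum.

The schemes in [7], [8] avoid this difficulty by passing the estimate through a vector low-pass filter before normalizing it. We keep the instantaneous normalization of [3], add only the scalar washout filter of [1], and ask: *for which dithers does the LMI certify the system that actually runs?*

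The answer depends on one number, the largest angle $\alpha$ between the gradient and the true average of the unit vector. Under time-scale separation, all certified gains give global practical convergence if and only if $\alpha\le30^\circ$ (Theorems 1 and 2). The coefficient $1/4$ in the LMI, which entered through Young's inequality, is $\sin^2 30^\circ$.

For equal amplitudes and rationally independent frequencies, we prove that $\cos\alpha\ge\sqrt\pi/2.046$ in every dimension. This exceeds $\cos30^\circ=\sqrt3/2$, essentially because $\pi>3$. The conclusion $\alpha<30^\circ$ persists under nonresonance of a fixed finite order (Theorem 3). The proof rests on a Khintchine-type inequality for self-normalized sums of sinusoids, which we derive using Sawa's inequality [9]. To our knowledge, the margin, the self-normalized inequality and the global estimate for the non-averaged loop are new.

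Several ingredients have precedents. The filtered update resembles the sign-error algorithm of adaptive filtering [10], and its average is a weighted multiple-input describing function of a relay [11]. Averaging of discontinuous systems is treated in [12], and averaging over a moving window in [13]. Rationally independent frequencies and the uniform Kronecker–Weyl theorem are used for proportional extremum seeking in [14].

Section II derives the average system. Section III establishes the margin and determines dithers that meet it. Section IV works out two examples, and Section V concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\angle(u,v)\in[0^\circ,180^\circ]$ is the angle between two vectors, and $e_j$ is the $j$th coordinate vector. $X>0$ means that $X$ is symmetric positive definite.

## II. Problem Formulation

Let $n\ge2$, and let $\mathcal H=\mathrm{co}\{H_1,\dots,H_N\}$ be a known polytope of symmetric matrices.

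**Assumption 1.** The map $Q\in C^2(\mathbb R^n)$ has a critical point $\theta^*$, with value $Q^*$, and $\nabla^2Q(\theta)\in\mathcal H$ for all $\theta$.

This includes the quadratic maps of [3]. The output is $y=Q(\theta)$ with $\theta=\hat\theta+S(t)$, and $\tilde\theta=\hat\theta-\theta^*$ is the estimation error. Given amplitudes $a_i>0$ and distinct frequencies $\omega_i'>0$, put
$$s(\tau)=(\sin\omega_1'\tau,\dots,\sin\omega_n'\tau)^\top,\qquad a=\Big(\sum_i a_i^2\Big)^{1/2},\qquad D=\mathrm{diag}(a_i/a).$$
The probing and demodulation signals are $S(t)=aDs(\omega t)$ and $M(t)=\frac2aD^{-1}s(\omega t)$. We call the pair $(D,\omega')$ the *dither*. The closed loop is
$$\dot{\hat\theta}=K\frac{\hat G}{\|\hat G\|},\qquad \hat G=M(t)(y-\eta),\qquad \dot\eta=\omega_h(y-\eta),\qquad \eta(0)=y(0).\tag{1}$$
Where $\hat G=0$, the quotient may be any vector of norm at most one. All Filippov solutions are therefore included. Solutions exist for all $t\ge0$, because $\dot{\hat\theta}$ is bounded and the filter is linear.

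Since $y-\eta$ is a scalar, for $\hat G\ne0$ we have
$$\frac{\hat G}{\|\hat G\|}=\operatorname{sgn}(y-\eta)\,m(\omega t),\qquad m=\frac{D^{-1}s}{\|D^{-1}s\|}.\tag{2}$$

The equations of [3], and of the gradient scheme in [5], have $\eta\equiv0$. Suppose that $Q>0$ and that $M$ has period $T_0$. Their loop is then $\dot{\hat\theta}=Km(\omega t)$, whatever the map. The signal $m$ is odd and periodic, so it has zero mean, and
$$\|\hat\theta(t)-\hat\theta(0)\|\le\|K\|T_0/2\qquad\text{for all }t\ge0.\tag{3}$$
Thus the non-averaged estimates of [3, Theorem 2] and [5, Theorem 1] fail for those equations. This is why (1) contains a filter.

### A. Time Scales

We call $(a,\omega_h,\omega)$ the *tuning* and measure the separation of time scales by
$$\delta=\frac1{a\omega_h}+\frac{\omega_h}{\omega}.$$
For example, $\omega_h=\sqrt{\omega/a}$ gives $\delta=2/\sqrt{a\omega}$.

### B. Average System

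The closure of $\{\omega'\tau \bmod 2\pi:\tau\in\mathbb R\}$ is a connected torus. We regard $s$ as a function on this torus and write $\langle\cdot\rangle$ for the mean with respect to its Haar probability measure. By the Kronecker–Weyl theorem, time averages of a continuous function converge to its mean. The convergence is uniform in the starting time and over compact families of functions. For $g\ne0$, define
$$F(g)=\big\langle\operatorname{sgn}(g^\top Ds)\,m\big\rangle .$$

The function $g^\top Ds$ is analytic on the torus. It is not identically zero, since the frequencies are distinct, so its zero set is null. Hence $F$ is continuous. It depends only on the direction of $g$, and it never vanishes because
$$g^\top D^2F(g)=\big\langle|g^\top Ds|/\|D^{-1}s\|\big\rangle>0.$$
We may therefore define the *dither angle* and the *least speed*,
$$\alpha=\max_{\|g\|=1}\angle(g,F(g)),\qquad f_0=\min_{\|g\|=1}\|F(g)\|>0 .$$

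The next lemma shows that, away from the extremum, the average of (1) is $\dot{\hat\theta}=KF(\nabla Q(\hat\theta))$. Write $g(t)=\nabla Q(\hat\theta(t))$.

**Lemma 1.** Fix the dither, $\mathcal H$ and $K$. For every $\varepsilon>0$ there are $T,r_0,\delta_0>0$ with the following property. If Assumption 1 holds and $\delta\le\delta_0$, then $\Delta:=T/\omega\le a$, and every solution of (1) satisfies
$$\Big\|\frac{\hat\theta(t+\Delta)-\hat\theta(t)}{\Delta}-KF(g(t))\Big\|\le\varepsilon\qquad\text{whenever }\|g(t)\|\ge r_0a .$$

*Proof.* Here $C$ denotes constants that depend only on the dither, $\mathcal H$ and $K$. Take $\delta\le1$, and note that $1/\omega_h\le\delta a$ and $1/\omega\le\delta^2a$.

We have $\|\dot{\hat\theta}\|+\|\dot g\|\le C$, and $y=Q(\hat\theta)+g^\top S+q$ with $|q|\le Ca^2$. The integral $\Sigma(t)=\int_0^tS$ satisfies $\|\Sigma\|\le Ca/\omega$. Put $\tilde\eta=Q(\hat\theta)-\eta+\omega_hg^\top\Sigma$. Then $\tilde\eta(0)=0$ and
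$$\dot{\tilde\eta}=-\omega_h\tilde\eta+\omega_h\big[\omega_hg^\top\Sigma+g^\top\dot{\hat\theta}/\omega_h+\dot g^\top\Sigma-q\big].$$
The bracket is bounded in absolute value by $C(\delta a\|g\|+a^2)$. Also $\|g(t-u)\|\le\|g(t)\|+Cu$, and $\int_0^\infty\omega_he^{-\omega_hu}u\,du\le a$. Variation of constants therefore gives $|\tilde\eta(t)|\le C(\delta a\|g(t)\|+a^2)$. A bound of the same form holds for
$$y-\eta-g^\top S=\tilde\eta-\omega_hg^\top\Sigma+q.$$
If $\delta^2T\le1$, then $\Delta\le a$. If also $\|g(t)\|\ge r_0a$, it follows that
$$|y(t')-\eta(t')-g(t)^\top S(t')|\le C(\delta+1/r_0)\,a\|g(t)\|,\qquad t'\in[t,t+\Delta].\tag{4}$$

For a unit vector $w$ and $b>0$, let $\chi=\min\{1,\max\{0,|w^\top Ds|/b-1\}\}$. By Dini's theorem, $\langle1-\chi\rangle\to0$ uniformly in $w$ as $b\to0$. Given $\varepsilon'>0$, fix $b$ so that $\langle1-\chi\rangle\le\varepsilon'$.

The functions $1-\chi$ and $\chi\operatorname{sgn}(w^\top Ds)m$ are jointly continuous in $w$ and the phases. Choose $T$ so that, for all $w$, their averages over every $\tau$-interval of length $T$ are within $\varepsilon'$ of their means. Then choose $r_0$ and $\delta_0\le1$ with $C(\delta_0+1/r_0)<b$ and $\delta_0^2T\le1$.

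Take $w=g(t)/\|g(t)\|$. By (2) and (4), on $[t,t+\Delta]$ the quotient in (1) equals $\operatorname{sgn}(w^\top Ds)m$ wherever $\chi>0$. It thus differs from $\chi\operatorname{sgn}(w^\top Ds)m$ by at most $1-\chi$. Its average over the window is therefore within $4\varepsilon'$ of $F(w)$. It suffices to take $4\varepsilon'\|K\|\le\varepsilon$. ∎

## III. Main Results

### A. Controller Design Condition

Let $0^\circ<\gamma<90^\circ$. We call $K=LX^{-1}$ *$\gamma$-certified* for $\mathcal H$ if $X>0$ and, for some $\mu>0$,
$$\begin{bmatrix}H_iL+L^\top H_i+\mu\sin^2\!\gamma\;I&L^\top H_i\\H_iL&-\mu I\end{bmatrix}<0,\qquad i=1,\dots,N.\tag{5}$$
For $\gamma=30^\circ$ these are exactly the gains of [3, Theorem 1] and [4, Theorem 2]. The positive slack matrix used there can be dropped because (5) is strict. The lower right block is misprinted as $+\mu I$ in [3].

By a Schur complement and completion of the square, (5) is equivalent to
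$$\|I+H_iL/\mu\|<\cos\gamma,\qquad i=1,\dots,N.\tag{6}$$
In particular, $L$ is invertible. Define
$$\beta=\arcsin\max_i\|I+H_iL/\mu\|<90^\circ-\gamma,\qquad V(x)=\|X^{1/2}L^{-1}x\|.$$

**Theorem 1.** Let $K$ be $\gamma$-certified for $\mathcal H$, and let the dither satisfy $\alpha\le\gamma$. Fix
$$0<c<c^*:=\frac{f_0\cos(\alpha+\beta)}{\sqrt{\lambda_{\max}(X)}}.$$
There are $\delta_0,C>0$ such that, for every map satisfying Assumption 1, every tuning with $\delta\le\delta_0$ and every $\hat\theta(0)\in\mathbb R^n$, all solutions of (1) satisfy
$$V(\tilde\theta(t))\le\max\{V(\tilde\theta(0))-ct,\,0\}+Ca,\qquad t\ge0.\tag{7}$$
Moreover, $\|\theta(t)-\theta^*\|\le Ca$ and $|y(t)-Q^*|\le Ca^2$ for all $t\ge V(\tilde\theta(0))/c$.

*Proof.* We have $g=\bar H\tilde\theta$ with $\bar H=\int_0^1\nabla^2Q(\theta^*+u\tilde\theta)\,du\in\mathcal H$. Let $z=-L^{-1}\tilde\theta\neq0$. Then
$$\|z-g/\mu\|=\|(I+\bar HL/\mu)z\|\le\sin\beta\,\|z\|.$$
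Hence $\angle(z,g)\le\beta$ and $\|g\|\ge\mu(1-\sin\beta)\|z\|$. The triangle inequality for angles gives $\angle(z,F(g))\le\alpha+\beta<90^\circ$. Since $V^2=z^\top Xz$,
$$\nabla V^\top KF(g)=-\frac{z^\top F(g)}{V}\le-c^*.\tag{8}$$

Apply Lemma 1 with $\varepsilon\|X^{1/2}L^{-1}\|=(c^*-c)/2$, and let $k=\max_{\|v\|\le1}V(Kv)$. Choose $r_1\ge k^2/(c^*-c)$ so large that $V(\tilde\theta)\ge r_1a$ implies $\|g\|\ge r_0a$. Because $V$ is a Euclidean norm,
$$V(x+d)\le V(x)+\nabla V(x)^\top d+\frac{V(d)^2}{2V(x)}.$$
Combining this with (8), Lemma 1 and $\Delta\le a$, we obtain
$$V(\tilde\theta(t+\Delta))\le V(\tilde\theta(t))-c\Delta\qquad\text{whenever }V(\tilde\theta(t))\ge r_1a.$$
Over any interval of length at most $\Delta$, $V$ changes by at most $ka$. By induction,
$$V(\tilde\theta(j\Delta))\le\max\{V(\tilde\theta(0))-cj\Delta,\ (r_1+k)a\}.$$
This proves (7) with $C=r_1+2k+c$. After enlarging $C$, the last two estimates follow from $\|S\|\le a$ and Taylor's formula at $\theta^*$. ∎

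The required separation $\delta_0$ does not depend on the initial error.

### B. Sharpness of the Margin

**Theorem 2.** Let the dither satisfy $\alpha>\gamma$. Then there are a quadratic map with Hessian $H>0$, a gain $K=K^\top<0$ that is $\gamma$-certified for $\{H\}$, and $\delta_0>0$ with the following property. For every tuning with $\delta\le\delta_0$, all solutions of (1) from a nonempty open set of initial estimates satisfy $\liminf_{t\to\infty}\|\tilde\theta(t)\|/t>0$.

*Proof.* Take a unit vector $g_0$ with $\angle(g_0,F(g_0))=\alpha$. Choose $0<\beta<90^\circ-\gamma$ with $\alpha+\beta>90^\circ$. In a plane containing $g_0$ and $F(g_0)$, rotate $g_0$ away from $F(g_0)$ by $\beta$. The resulting unit vector $p$ satisfies
$$p^\top F(g_0)<0,\qquad \|\cos\beta\,g_0-p\|=\sin\beta .$$
Let $U$ be the Householder reflection with $Up=(\cos\beta\,g_0-p)/\sin\beta$. For $\sigma>0$, set
$$H=I+\sin\beta\,U>0,\qquad K=-(pp^\top+\sigma I).$$
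By (6), $K$ is $\gamma$-certified, with $L=-I$, $\mu=1$ and $X=-K^{-1}$. Since $Hp=\cos\beta\,g_0$,
$$HKF(g)=-\cos\beta\,\big(p^\top F(g)\big)\,g_0-\sigma HF(g).$$

By continuity, there are $b>0$ and a closed convex circular cone $\mathcal C$, with $g_0$ in its interior, such that the coefficient of $g_0$ lies in $[2b,1]$ for all nonzero $g\in\mathcal C$. Take $\sigma$ and $\varepsilon$ small. Then, for all such $g$, every vector $v$ within $\|H\|\varepsilon$ of $HKF(g)$ lies in $\mathcal C$ and satisfies $g_0^\top v\ge b$.

Apply Lemma 1 with this $\varepsilon$. If $g(t)\in\mathcal C$ and $g_0^\top g(t)>r_0a$, then $g(t+\Delta)=g(t)+\Delta v$ for such a $v$. Hence $g(t+\Delta)\in\mathcal C$, and $g_0^\top g$ has increased by at least $b\Delta$. The claim follows by induction, since $g=H\tilde\theta$ and $\dot g$ is bounded. ∎

Thus, for small $\delta$, all the gains produced by the LMI of [3] are valid for (1) if and only if $\alpha\le30^\circ$.

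### C. Dithers That Meet the Margin

Let $\varphi_1,\dots,\varphi_n$ be independent uniform phases and let $\xi_j=e^{\mathrm i\varphi_j}$. Sawa's inequality [9] (see also [15]) states that
$$\mathbb E\Big|\sum_jg_j\xi_j\Big|\ge\frac{\sqrt\pi}2\|g\|\qquad\text{for all }n\text{ and all }g\in\mathbb R^n.\tag{9}$$
The normalization in (2) calls for a self-normalized version. With $s_j=\cos\varphi_j$, which has the same law as $\sin\varphi_j$, define
$$h(g)=\mathbb E\frac{|g^\top s|}{\|s\|},\qquad \kappa_n=\frac{2\sqrt2}{\pi\sqrt n}.$$

**Lemma 2.** For all $n\ge2$ and all unit vectors $g$,
$$\frac{\sqrt\pi}{2}\,h(e_1)\le h(g)\le1.023\,h(e_1),\qquad h(e_1)\ge\kappa_n .$$

*Proof. Step 1: the lower bound.* For $s\neq0$, the binomial series gives
$$\frac1{\|s\|}=\Big(n-\sum_j(1-s_j^2)\Big)^{-1/2}=\sum_{k\in\mathbb N_0^n}c_k\prod_j(1-s_j^2)^{k_j},\qquad c_k\ge0 .$$
The law of $s$ weighted by $1/\|s\|$ is therefore a positive combination of product laws, with marginal densities proportional to $(1-x^2)^{k_j-1/2}$.

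Such a marginal is the first coordinate of a uniform point on the unit sphere of $\mathbb R^{2k_j+2}$. By rotation invariance in the first two coordinates, it is the law of $\rho_j\cos\varphi_j$ with an independent $\rho_j\in[0,1]$. Hence, for some finite measure $\nu$ on $[0,1]^n$,
$$h(g)=\int h_0(\rho_1g_1,\dots,\rho_ng_n)\,d\nu(\rho),\qquad h_0(g):=\mathbb E|g^\top s|=\frac2\pi\mathbb E\Big|\sum_jg_j\xi_j\Big| .$$
Taking $g=e_j$ and using $h(e_j)=h(e_1)$ gives $\int\rho_j\,d\nu=\frac\pi2h(e_1)$. Since $h_0$ is a norm, $h(g)\ge\frac\pi2h(e_1)h_0(g)$. Now (9) gives the lower bound.

*Step 2: reduction to a plane.* Write $\frac1n\sum_j\xi_j^2=re^{2\mathrm i\psi}$ with $\psi\in[0,\pi)$. Almost surely $0<r<1$. The entries of $e^{-\mathrm i\psi}\xi$ have modulus one and their squares sum to $nr$. Consequently
$$e^{-\mathrm i\psi}\xi=\sqrt{n/2}\,\big(\sqrt{1+r}\,p_1+\mathrm i\sqrt{1-r}\,p_2\big)$$
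with orthonormal $p_1,p_2\in\mathbb R^n$.

For an independent uniform phase $\vartheta$, the vector $\mathrm{Re}(e^{\mathrm i(\vartheta-\psi)}\xi)$ has the law of $s$. Averaging first over $\vartheta$ gives
$$h(g)=\mathbb E\,\Phi_r\big((g^\top p_1)^2,(g^\top p_2)^2\big),\qquad \Phi_r(x_1,x_2)=\mathbb E\frac{|\sqrt{x_1}\,\Gamma_1+\sqrt{x_2}\,\Gamma_2|}{\|\Gamma\|},$$
where $\Gamma$ is centered Gaussian with covariance $\mathrm{diag}(1+r,1-r)$.

Insert $\|\Gamma\|^{-1}=\int_0^\infty e^{-\lambda\|\Gamma\|^2}(\pi\lambda)^{-1/2}d\lambda$. For each $\lambda$, the weighted law is a multiple of a centered Gaussian law with diagonal covariance. So $\Phi_r$ is an integral of functions $\sqrt{A_\lambda x_1+B_\lambda x_2}$ with $A_\lambda,B_\lambda>0$, and it is concave.

Signed permutations of $\xi$ preserve its law, fix $r$ and $\psi$, and act in the same way on $p_1$ and $p_2$. Hence $\mathbb E[(g^\top p_l)^2\mid r]=1/n$ for $l=1,2$. Jensen's inequality yields
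$$h(g)\le n^{-1/2}\,\mathbb E\,\Phi_r(1,1).\tag{10}$$

Let $q=(1-\sqrt{1-r^2})/r$. The polar angle $\phi$ of $\Gamma$ has the classical angular Gaussian density
$$\frac{\sqrt{1-r^2}}{2\pi(1-r\cos2\phi)}=\frac1{2\pi}\Big(1+2\sum_{j\ge1}q^j\cos2j\phi\Big).$$
We have $\Phi_r(1,1)=\sqrt2\,\mathbb E|\cos(\phi-\pi/4)|$, so the Fourier series of $|\cos|$ gives
$$\frac{\pi}{2\sqrt2}\Phi_r(1,1)=1+2\sum_{l\ge1}\frac{(-1)^{l+1}q^{2l}}{16l^2-1}\in\Big[1,\ 1+\frac2{15}q^2\Big].\tag{11}$$

For $n=2$, the two entries of $e^{-\mathrm i\psi}\xi$ are conjugate up to sign. Then $(e_1^\top p_l)^2=1/2$, and (10) is an equality at $g=e_1$. Thus $h(g)\le h(e_1)$, and $h(e_1)\ge\kappa_2$ by (11). This settles $n=2$. From now on, let $n\ge3$.

*Step 3: $h(g)\le1.023\,\kappa_n$.* The power series of $q^2$ in $r^2$ has nonnegative coefficients with sum one. Keeping its first three terms and bounding the rest gives
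$$q^2\le\tfrac14r^2+\tfrac18r^4+\tfrac5{64}r^6+\tfrac{35}{64}r^8 .$$
An average of $n$ terms is the mean of its averages over triples. By convexity, $\mathbb Er^{2l}\le9^{-l}\,\mathbb E|\xi_1+\xi_2+\xi_3|^{2l}$. The last expectation is the sum of the squared trinomial coefficients of order $l$. It equals $3,15,93,639$ for $l=1,2,3,4$. Therefore
$$\mathbb Eq^2\le\frac1{12}+\frac{15}{648}+\frac{465}{46656}+\frac{22365}{419904}<0.17,$$
and (10), (11) give the claim.

*Step 4: $h(e_1)\ge\kappa_n$.* Put $x=\frac1n\sum_j\cos2\varphi_j$, so that $\|s\|^2=\frac n2(1+x)$. Then $h(e_1)=\kappa_n\mathbb E'(1+x)^{-1/2}$, where $\mathbb E'$ is expectation with the weight $\frac\pi2|\cos\varphi_1|$. On $(-1,1]$,
$$(1+x)^{-1/2}\ge1-\tfrac12x+\tfrac38x^2-\tfrac5{16}x^3+\tfrac17x^4 .$$
Indeed, the fourth derivative of the left side is decreasing, so the remainder of the cubic Taylor polynomial, divided by $x^4$, is decreasing. At $x=1$ this quotient equals $2^{-1/2}-\frac9{16}>\frac17$.

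Under $\mathbb E'$, the variable $\sin\varphi_1$ is uniform on $[-1,1]$. The first four moments of $\cos2\varphi_1$ are thus $\frac13,\frac7{15},\frac9{35},\frac{107}{315}$. The other phases remain independent and uniform, which gives
$$\mathbb E'x=\frac1{3n},\quad \mathbb E'x^2=\frac1{2n}-\frac1{30n^2},\quad \mathbb E'x^3=\frac1{2n^2}-\frac{17}{70n^3},\quad \mathbb E'x^4\ge\frac3{4n^2}-\frac{19}{40n^3}.$$
Hence, for $n\ge3$,
$$\frac{h(e_1)}{\kappa_n}\ge1+\frac1{48n}-\frac{69}{1120n^2}+\frac9{1120n^3}>1 .$$
Together with Step 3, this proves the lemma. ∎

To pass to periodic dithers, we use the fact that the normalization matters little in high dimension.

**Lemma 3.** For any distinct positive frequencies and any unit vector $w$,
$$\Big\langle|w^\top s|\;\Big|\frac{\sqrt n}{\|s\|}-\sqrt2\Big|\Big\rangle\le\frac3{\sqrt n}.$$

*Proof.* Let $Y=\sqrt2\,w^\top s$ and $Z=2\|s\|^2/n$. The integrand is $|Y||Z^{-1/2}-1|$. By orthogonality, $\langle Y^2\rangle=1$ and $\langle(Z-1)^2\rangle=1/(2n)$.

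The set $\{Z<1/2\}$ has measure at most $2/n$, and the integrand there is at most $\sqrt n$. Elsewhere $|Z^{-1/2}-1|\le|Z-1|$, so by Cauchy–Schwarz the remaining contribution is at most $(2n)^{-1/2}$. ∎

Call $\omega'$ *nonresonant of order $R$* if $k^\top\omega'\ne0$ for all $k\in\mathbb Z^n$ with $0<\sum_j|k_j|\le R$. Rationally independent frequencies are nonresonant of every order. The integers $\omega'_j=(R+1)^{j-1}$ are nonresonant of order $R$.

**Theorem 3.** There is an integer $R$, independent of $n$, such that every dither with equal amplitudes and frequencies nonresonant of order $R$ satisfies
$$\alpha<30^\circ,\qquad f_0\ge0.79/\sqrt n .$$
For such a dither, Theorem 1 applies to every $30^\circ$-certified gain.

*Proof.* With equal amplitudes, $m=s/\|s\|$. Let $h_{\omega'}(g)=\langle|g^\top s|/\|s\|\rangle$. For a unit vector $g$ and $w=F(g)/\|F(g)\|$, we have $g^\top F(g)=h_{\omega'}(g)$ and $\|F(g)\|=w^\top F(g)\le h_{\omega'}(w)$. With extrema taken over the unit sphere, it follows that
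$$\cos\alpha\ge\frac{\min h_{\omega'}}{\max h_{\omega'}},\qquad f_0\ge\min h_{\omega'} .$$
For rationally independent frequencies, $h_{\omega'}=h$. Since $3(1.023)^2<3.14<\pi$, Lemma 2 gives
$$\frac{\min h}{\max h}\ge\frac{\sqrt\pi}{2.046}>\frac{\sqrt3}2,\qquad \sqrt n\,\min h\ge\sqrt{2/\pi}>0.79 .$$

Both gaps are independent of $n$. It therefore suffices to consider a sequence of triples $(n,\omega',g)$, with $\|g\|=1$ and nonresonance order tending to infinity, and to find a subsequence along which $\sqrt n\,|h_{\omega'}(g)-h(g)|\to0$. Under nonresonance of order $R$, polynomials in $s$ of degree at most $R$ have the same mean as for independent phases.

Suppose first that $n$ is constant and $g$ converges along a subsequence. The laws of $s$ then converge weakly to the independent law. The function $|g^\top s|/\|s\|$ is bounded, 1-Lipschitz in $g$, and continuous off the null set $\{s=0\}$. The claim follows.

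Otherwise $n\to\infty$. By Lemma 3, it suffices to compare the means of $|Y|$ under the two laws, where $Y=\sqrt2\,g^\top s$. We have $\mathbb E(\sqrt2\cos\varphi_j)^{2l}=(2l-1)!!/l!$, so under independent phases the moments of $Y$ are bounded by standard Gaussian moments. Along a subsequence they converge to the moments of a law, which is unique by Carleman's condition. By the method of moments, both laws of $Y$ converge weakly to it. Their second moments equal one, so the two means of $|Y|$ have the same limit. ∎

The order $1/\sqrt n$ cannot be improved. For equal amplitudes and rationally independent frequencies, symmetry gives $\mathbb E[(w^\top s)^2/\|s\|^2]=1/n$, and hence $\|F\|\le1/\sqrt n$.

### D. Dithers That Violate the Margin

The frequency rules of [3], [5] exclude the nontrivial relations
$$\omega_i'\in\{\omega_j',\ \tfrac12(\omega_j'+\omega_k'),\ \omega_j'+2\omega_k',\ \omega_k'\pm\omega_l'\}\tag{12}$$
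and leave the amplitudes free. This does not keep $\alpha$ below any acute angle.

**Proposition 1.** Let $\gamma<90^\circ$. Then $\alpha>\gamma$ in each of the following cases:

(a) $n=2$, the frequencies are rationally independent, and $a_2/a_1$ is sufficiently small;

(b) the amplitudes are equal, for a suitable $n$ and suitable integer frequencies that avoid (12).

*Proof.* (a) Let $\epsilon=a_2/a_1$ and $g=(1,\lambda)$ with $\arctan\lambda>\gamma$. Averaging over the signs of $s_1$ and $s_2$ gives
$$F_1=\mathbb E\frac{\epsilon|s_1|\,\mathbf 1\{|s_1|>\epsilon\lambda|s_2|\}}{\sqrt{\epsilon^2s_1^2+s_2^2}},\qquad 0\le F_2\le\mathbb P(|s_1|<\epsilon\lambda)\le\epsilon\lambda .$$
Since $\mathbb E|s_1/s_2|=\infty$, Fatou's lemma gives $F_1/\epsilon\to\infty$ as $\epsilon\to0$. Hence $\angle(g,F(g))\to\arctan\lambda$.

(b) Let $n=2^d$ and index the coordinates by $\iota\in\{0,1\}^d$. Put $\omega'_\iota=1+\sum_{l=1}^d\iota_lJ^l$, where $J$ is a positive multiple of 4. The base-$J$ digits exclude the first two relations in (12), and the residues modulo 4 exclude the others.

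The norm $b=(b_0,b_1)\mapsto\mathbb E|b_0+b_1\xi_1|$ is continuously differentiable away from zero. It equals $1$ at $(1,0)$ and $2\sqrt2/\pi$ at $(1,1)/\sqrt2$. So at some unit vector $b$ its gradient $v$ is not parallel to $b$. By (9), $\|v\|>b^\top v\ge\sqrt\pi/2$.

Take $g=b^{\otimes d}$. As $J\to\infty$, the phases $\tau,J\tau,\dots,J^d\tau$ converge in law to independent uniform phases $\varphi_0,\dots,\varphi_d$. In the limit,
$$s_\iota=\mathrm{Im}\Big(\xi_0\prod_{l=1}^d\xi_l^{\iota_l}\Big),\qquad g^\top s=\mathrm{Im}\Big(\xi_0\prod_{l=1}^d(b_0+b_1\xi_l)\Big).$$
Averaging first over $\xi_0$, we obtain
$$\langle\operatorname{sgn}(g^\top s)s_\iota\rangle\longrightarrow\frac2\pi\prod_{l=1}^d\mathbb E\Big[\xi_l^{\iota_l}\frac{b_0+b_1\bar\xi_l}{|b_0+b_1\xi_l|}\Big]=\frac2\pi\,(v^{\otimes d})_\iota .$$
By Lemma 3, $\|\sqrt{n/2}\,F(g)-\frac2\pi v^{\otimes d}\|\le3\cdot2^{-d/2}$ for large $J$. As $d\to\infty$, this error is negligible compared with $\|v\|^d\ge(\sqrt\pi/2)^d$. Finally, $\cos\angle(g,v^{\otimes d})=(b^\top v/\|v\|)^d\to0$. ∎

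## IV. Numerical Results

Both examples are verified by calculation, without simulation.

**Example 1.** The data of [3] are $H_{1,2}=(1\mp0.1)H_0$, $Q^*=10$, $\tilde\theta(0)=(0.5,\,2)^\top$, equal amplitudes, frequencies 10 and 70 rad/s, and
$$H_0=\begin{bmatrix}100&30\\30&20\end{bmatrix},\qquad K=\begin{bmatrix}-0.2393&0.3589\\0.3589&-1.1965\end{bmatrix}.$$
Without the filter, (3) and $\|K\|<1.32$ give $\|\tilde\theta(t)\|>1.6$ for all $t$.

For the filtered loop, take $X=I$, $L=K$ and $\mu=13.163$. Then $\|I+H_iL/\mu\|<0.11$. For unit $g$, we have $g^\top F(g)\ge\langle(g^\top s)^2\rangle/2=1/4$ and $\|F(g)\|\le1$, so $\cos\alpha\ge1/4$. Theorem 1 applies with $\gamma=\arccos(1/4)$. The published gain therefore gives global practical convergence once the filter is added and the frequencies are scaled to make $\delta$ small.

**Example 2.** Keep $\omega'=(1,7)$, but take $\epsilon=a_2/a_1=1/30$. We have $\langle\operatorname{sgn}s_1\operatorname{sgn}s_2\rangle=1/7$, and $|s_2|$ stochastically dominates a uniform variable on $[0,1]$. Therefore
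$$F_1(e_1)\le\int_0^1\frac{\epsilon\,du}{\sqrt{\epsilon^2+u^2}}<0.137,\qquad F_2(e_1)\ge\frac17-\int_0^1\Big(1-\frac{u}{\sqrt{\epsilon^2+u^2}}\Big)du>0.109 .$$
Thus $p=(3/5,-4/5)^\top$ satisfies $p^\top F(e_1)<0$. The construction in Theorem 2, with $g_0=e_1$ and $\sin\beta=4/5$, gives
$$H=\frac1{25}\begin{bmatrix}41&12\\12&9\end{bmatrix},\qquad K=-\frac1{25}\begin{bmatrix}9&-12\\-12&16\end{bmatrix}-\sigma I .$$
This gain is $30^\circ$-certified, since $\|I-H\|=0.8<\sqrt3/2$. For small $\sigma>0$ and all sufficiently small $\delta$, the loop nevertheless diverges from an open set of initial estimates. With equal amplitudes and $\omega'=(1,\sqrt2)$, the same map and gain give global practical convergence, by Theorems 1 and 3.

## V. Conclusion

With a washout filter and separated time scales, the LMI design of [3] is valid precisely for dithers whose angle is at most 30°. For those dithers it gives global finite-time convergence to an $O(a)$ neighborhood of the extremum, including for non-quadratic maps with Hessians in the polytope. A dither with a larger acute angle $\alpha$ is accommodated by replacing the coefficient $1/4$ with $\sin^2\alpha$. Equal-amplitude sinusoids that are nonresonant of a universal order meet the original margin in every dimension. That order and the threshold $\delta_0$ are obtained by compactness, and finding explicit values for them remains open.
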